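# Random-Order Online Correlation Clustering with Arbitrary Cluster Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online correlation clustering, the vertices of a graph arrive one at a time and are placed irrevocably into clusters. The cost is the number of edges between clusters plus the number of non-edges inside clusters. Derakhshan, Ghasemi, Rajaraman, Wasim and Wilson recently obtained competitive ratio $O(\log^4 n)$ under random arrival order when at most $k$ clusters are allowed.

We show that a polylogarithmic ratio is achievable in random order under **every list of hard capacities**. Given $n$ and $c_1\ge\dots\ge c_k$ with sum at least $n$, the $i$th largest cluster may contain at most $c_i$ vertices. Our randomized algorithm never violates a capacity and is $O(\log n\log k)$-competitive, even when the capacities prescribe all cluster sizes exactly. As a special case, it improves the $O(\log^4 n)$ bound when $n$ is known.

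For $k$ clusters of equal size $m\ge2$, we show that the optimal ratio is $\Theta(\log k)$. If each of these clusters must also meet the same exact color quotas, we obtain $O(\log^2 k)$ for any number of colors. In contrast, merely forbidding singleton clusters forces ratio $\Omega(n)$.

## 1 Introduction

Correlation clustering [BBC04] partitions a set of items using pairwise judgments. Similar pairs form the edges of a graph $G=(V,E)$, and all other pairs are dissimilar. A partition pays one unit for each similar pair it separates and each dissimilar pair it joins.

Clusters often stand for limited resources, such as machines, teams or cohorts. Their number is then bounded, and so is the size of each one. If items must also be placed on arrival, an algorithm has to spend these resources before it knows which items need them.

**Online Correlation Clustering.** Under adversarial arrivals, the competitive ratio is $\Omega(n)$ even without constraints [MSS10]. Under random arrivals, the Pivot algorithm [ACN08] is 3-competitive. Derakhshan et al. [DGR+26] added the constraint that at most $k$ clusters are used. They proved an upper bound of $O(\log^4 n)$ and a lower bound of $\Omega(\log k)$, and gave resource limits and fairness as their motivation.

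A bound on the number of clusters has a convenient property: once a pivot has been placed, all of its followers can join it. Size limits destroy this property. A misplaced vertex occupies a place that a later vertex needs, and that vertex then displaces another. When the capacities sum to $n$, there is no spare room to absorb these errors. This leads to the following question.

> *Which constraints on cluster sizes can be met exactly, online and in random order, at polylogarithmic loss?*

We show that every list of capacities can, and that several equally simple constraints cannot.

### 1.1 Our Results

Throughout, the arrival order is uniformly random, the algorithm knows $n$, and $2\le k\le n$. An algorithm is $\rho$-competitive if its expected cost on every graph is at most $\rho\cdot\mathrm{OPT}$. Here $\mathrm{OPT}$ is the offline optimum under the same constraint.

**Arbitrary Capacities.** A *capacity vector* is a list of integers $c_1\ge\dots\ge c_k\ge1$ with sum at least $n$. A clustering *fits* $c$ if it has at most $k$ clusters and its $i$th largest cluster has at most $c_i$ vertices.

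**Theorem 1.** *There is a randomized polynomial-time online algorithm that, given $n$ and any capacity vector $c$ of length $k$, always outputs a clustering that fits $c$ and is $O(\log n\log k)$-competitive in random order.*

The theorem covers a uniform size bound, a few clusters together with a budget of singleton outliers, and any prescribed list of cluster sizes. Taking all $c_i=n$ gives correlation $k$-clustering, where it improves on $O(\log^4 n)$. The algorithm of [DGR+26], unlike ours, is deterministic and does not need $n$.

Capacities are matched to clusters by size, and are not fixed when a cluster is opened. This is unavoidable. For $c=(2,1)$ and a graph with one edge and one isolated vertex, $\mathrm{OPT}=0$, but the first arrival does not reveal which capacity it needs.

**Balanced and Fair Clusterings.** Suppose each vertex shows one of $\chi$ colors on arrival, and there are exactly $km_\gamma$ vertices of color $\gamma$. Each of the $k$ clusters must receive exactly $m_\gamma$ of them. The case $\chi=1$ asks for $k$ clusters of equal size.

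**Theorem 2.** *Given $k$ and the quotas $m_\gamma$, a randomized polynomial-time online algorithm meets all quotas exactly and is $O(\min\{\chi,\log k\}\cdot\log k)$-competitive in random order.*

**Theorem 3.** *For every $m\ge2$, every randomized online algorithm that outputs $k$ clusters of size $m$ has competitive ratio $\Omega(\log k)$ in random order.*

The optimal ratio for equal sizes is therefore $\Theta(\log k)$. For general capacity vectors, a factor of $\log n$ remains between Theorems 1 and 3.

**Constraints Beyond Capacities.** Theorem 1 does not extend to lower bounds on the size or number of clusters, or to a choice between two capacity vectors.

**Theorem 4.** *In random order, every randomized online algorithm has competitive ratio*

- *(a) $\Omega(n)$ if every cluster must have at least two vertices;*
- *(b) $\Omega(n)$ if there must be exactly three nonempty clusters;*
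- *(c) $\Omega(n^2)$ if the clustering must either have at most two clusters or have no cluster larger than $n/2$.*

### 1.2 Related Work

**Online setting.** The closest work is [DGR+26]. As in that paper, we run Pivot underneath our algorithm, estimate the final size of a pivot cluster from its current size, and divide time geometrically. Lemma 6.2 is a continuous-time version of their projected-size estimates. Other ways around the adversarial lower bound use recourse [CLMP22], an offline sample [LMV+21], or metric weights [DMN26].

**Size constraints.** Offline correlation clustering with a uniform size bound has constant-factor approximations [PM15, MCC+26]. Stanton and Kliot [SK12] study streaming heuristics for balanced partitioning. In online balanced repartitioning [ABL+20, HNRS21], edges arrive and vertices may migrate, whereas here vertices arrive and never move. Cohen [Coh26] studies size-constrained metric clustering with stochastic arrivals and delayed assignments. We know of no earlier competitive guarantee for irrevocable correlation clustering under general capacities.

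**Techniques.** Lemma 2.3 is the harmonic argument behind randomized marking [FKL+91] and online matching in a uniform metric [MNP06].

## 2 Technical Overview

We first fix the model and notation. An arriving vertex reveals its edges to earlier vertices, and vertex names carry no information. For partitions $\Pi,\Pi'$, let $d(\Pi,\Pi')$ count the pairs that are together in exactly one of them. Then
$$|\mathrm{cost}(\Pi)-\mathrm{cost}(\Pi')|\le d(\Pi,\Pi')\le\mathrm{cost}(\Pi)+\mathrm{cost}(\Pi').$$

**Time and groups.** The algorithm draws $n$ independent uniform numbers in $(0,1)$, sorts them, and uses them as arrival times. The vertices then have independent uniform times. Let $V_t$ be the set of vertices with time at most $t$.

Under Pivot, an arriving vertex joins its earliest pivot neighbor, and becomes a pivot if it has none. We call the resulting partition $\mathcal P$ and its parts *groups*. For a group $A$, write $A(t)=|A\cap V_t|$.

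**Levels and scales.** Put $c_i=0$ for $i>k$ and $q_x=|\{i:c_i\ge x\}|$. A family of $k$ possibly empty clusters fits $c$ exactly when, for each $x\ge1$, at most $q_x$ of them have size at least $x$. A cluster that reaches size $x$ *grows at level $x$*. Level $x$ is *full* if $q_x$ clusters have size at least $x$. For $M\in\{1,2,4,\dots\}$, *scale $M$* consists of the levels in $(M/2,M]$.

If $y$ is the lowest level that is not full, then some cluster has size exactly $y-1$. Indeed, at least $q_y$ clusters have size at least $y-1$, and fewer than $q_y$ have size at least $y$.

### 2.1 The Main Ideas

**Early mistakes are expensive but rare.** A group of size $x$ at time $t$ may end with about $(x+\log n)/t$ vertices. A mistake at time $t$ is therefore magnified by $1/t$. However, the expected distance between $\mathcal P$ and the optimum on $V_t$ is only $O(t^2\,\mathrm{OPT})$. We charge mistakes to prefixes of comparable length, so the magnification integrates to a constant.

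**Displacements must not multiply.** A foreign vertex can let its host cluster take the last place at some level. Another group is then blocked, and all its remaining vertices would be displaced. We instead redirect the blocked group to the host's cluster, so that only one vertex is displaced. Each such sequence of displacements is managed by its own *guest layer*, and has expected length $O(\log k)$.

**Redirection must wait until it is cheap.** Redirecting a group costs an amount proportional to the number of its vertices still to come. If that number is large, we can predict that many will come, and can *lend* their places to displaced vertices. We create a layer only when the groups of the relevant size have lent all they can. Their loans then pay for redirecting them.

### 2.2 Preliminaries

**Fact 2.1** [ACN08]. *On any graph in uniformly random order, the expected cost of Pivot is at most three times the cost of any fixed clustering.*

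**Fact 2.2 (Chernoff bounds).** *If $X$ is binomial with mean $\mu$ and $\lambda>0$, then each of the events $X\ge2\mu+3\lambda$ and $X\le\mu/2-4\lambda$ has probability at most $e^{-\lambda}$.*

Let $H_k=1+\frac12+\dots+\frac1k$.

**Lemma 2.3 (Random Picks).** *Each of at most $k$ items has a fixed, possibly infinite, deadline. A pool of these items shrinks over time, possibly adaptively, and an item is out of the pool from its deadline on. We repeatedly pick a uniformly random item of the current pool. After picking an item, we do not pick again before its deadline. Then the expected number of picks is at most $H_k$.*

*Proof.* Use induction on the pool size $N$ at the first pick. If the item with the $j$th earliest deadline is picked, at most $N-j$ items remain at the next pick. The expected number of picks is thus at most $1+\frac1N\sum_{j=1}^NH_{N-j}=H_N$. ∎

## 3 Bounding the Optimal Cost

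Fix an optimal feasible clustering $\mathcal O$. Let $W(t)$ be the distance between the restrictions of $\mathcal P$ and $\mathcal O$ to $V_t$, with $W(t)=W(1)$ for $t>1$. Define
$$Z=W(1)+\int_0^1\frac{W(t)}{t^2}\,dt .$$

**Lemma 3.1.** *For $t\le 1$, $\mathbb E[W(t)]\le4t^2\,\mathrm{OPT}$. Hence $\mathbb E[Z]\le8\,\mathrm{OPT}$.*

*Proof.* The expected cost of $\mathcal O$ on $G[V_t]$ is $t^2\,\mathrm{OPT}$. Given $V_t$, the restriction of $\mathcal P$ is the output of Pivot on $G[V_t]$ in random order. Apply Fact 2.1 and add the two costs. ∎

**Lemma 3.2.** *Suppose events have times $t_j$ and weights $w_j\ge0$, and $\sum_{t_j\le t}w_j\le K\,W(8t)$ for all $t\le1$. Then $\sum_jw_j/t_j\le8KZ$.*

*Proof.* Since $1/t_j=1+\int_{t_j}^1t^{-2}dt$, the sum is at most $KW(1)+8K\int_0^8W(s)s^{-2}ds=8KZ$. ∎

**Lemma 3.3 (Cores).** *Let $\Pi,\Pi'$ partition the same set. Every $C\in\Pi$ has a subset, its* core*, such that the nonempty cores lie in distinct parts of $\Pi'$, and each vertex of $C$ outside the core belongs to at least $|C|/2$ pairs on which $\Pi$ and $\Pi'$ differ.*

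*Proof.* Each $C$ chooses a part $C'\in\Pi'$ maximizing $|C\cap C'|$. Among the parts that choose $C'$, one with the largest intersection takes that intersection as its core. The others take empty cores.

A vertex of $C\setminus C'$ is separated by $\Pi'$ from at least half of $C$. If $C$ lost $C'$ to $D$, then a vertex of $C\cap C'$ forms a differing pair with every vertex of $C\setminus C'$ and of $D\cap C'$. This gives at least $|C|$ pairs. ∎

Let $n_i(t)$ be the $i$th largest value of $A(t)$, or $0$ if there are fewer than $i$ groups. Put $\delta_i(t)=(n_i(t)-c_i)_+$.

**Lemma 3.4.** $\sum_i\delta_i(t)\,n_i(t)\le8W(t)$.

*Proof.* Take cores of the groups with respect to $\mathcal O$, both restricted to $V_t$. The cores fit $c$. So for each $x$, the number of indices $i$ with $c_i<x\le n_i(t)$ is at most the number of groups with $|\mathrm{core}(A)|<x\le A(t)$. Multiplying by $x$ and summing gives
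$$\tfrac12\sum_i\delta_i(t)n_i(t)\le\sum_AA(t)\bigl(A(t)-|\mathrm{core}(A)|\bigr)\le4W(t).\qquad∎$$

## 4 Lower Bounds for Online Algorithms

**Proof of Theorem 3.** Let $G$ consist of $k-1$ cliques of size $m$, one clique of size $m-1$, and an isolated vertex. Then $\mathrm{OPT}\le m-1$. We generate a random order of $G$ as follows. Order the vertices of $k$ disjoint $m$-cliques at random, withhold the last vertex, and insert an isolated vertex at a random position.

Let $p=\lfloor\frac12\log_2k\rfloor$. Let $S$ be the last $2^p$ clique vertices, including the withheld one. They lie in distinct cliques with probability at least $1-2^{2p}/(2k)\ge1/2$. Independently, the isolated vertex precedes all of them with probability at least $1/2$. Condition on both events, on the set $S$, and on all earlier arrivals. The order of $S$ remains uniform.

Call a clique *spoiled* if it has been split or shares a cluster with an outside vertex. For $1\le j\le p$, consider the moment when $2^j$ vertices of $S$ are unseen. The algorithm has placed $km-2^j+1$ vertices. If none of the $2^j$ incomplete cliques were spoiled, there would be $2^j$ clusters of size $m-1$, and at most $km-2^j$ vertices would have been placed. So one of them is spoiled. With probability $1/2$, it is completed during the next $2^{j-1}$ arrivals.

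Different values of $j$ give different completed cliques. Removing the conditioning, the expected number of spoiled $m$-cliques is at least $p/8$. Each meets at least $m-1$ disagreements, and each disagreement meets at most two cliques. The expected cost is therefore at least $(m-1)p/16$. ∎

**Proof of Theorem 4.** Suppose the graph revealed so far is an induced subgraph of an $n$-vertex graph with $\mathrm{OPT}=0$. It is then a prefix of that instance with positive probability. An algorithm with finite ratio must therefore almost surely have clustered it into its cliques. Below, $+$ denotes disjoint union.

(a) Take $G=K_{n-2}+2K_1$, so $\mathrm{OPT}=1$. With constant probability the last two arrivals lie in the large clique. The earlier vertices then induce a subgraph of $K_{n-4}+2K_2$, so both isolated vertices are in singleton clusters. The last two vertices must join them, at cost $\Omega(n)$.

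(b) Take $G=K_{n-2}+K_2$, so $\mathrm{OPT}=1$. With probability $1-2/n$ the last arrival lies in the large clique. The earlier vertices then induce a subgraph of $K_{n-3}+K_2+K_1$, so they occupy two clusters. The last vertex must stand alone, at cost $n-3$.

(c) Take $G=K_{n-2}+2K_1$, so $\mathrm{OPT}=1$. With constant probability both isolated vertices are among the first $\lfloor n/2\rfloor$ arrivals. Padding this prefix with isolated vertices gives a zero-cost instance, so the algorithm opens three clusters. It must then cut the large clique into pieces of size at most $n/2$, at cost $\Omega(n^2)$. ∎

## 5 Competitiveness for Balanced and Fair Clusterings

This section proves Theorem 2. It also introduces the guest layers needed for Theorem 1.

### 5.1 Guest Layers

A layer operates on cluster sizes only. Its input is a family of clusters indexed by $[k]$ that grow one unit at a time and always fit $c$. Its output is another such family, with one additional unit for as long as there is room.

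The layer has a *cap* $M$. An input cluster is *open* if its size is less than $M$ and the level just above it is not full in the input. A cluster that is not open never becomes open. An open cluster exists exactly when some level up to $M$ is not full.

The layer keeps a permutation $\pi$ of $[k]$ and a *host* $Y$. Its invariant is that output cluster $\pi(X)$ has the size of input cluster $X$, plus one if $X$ is the host. Initially $\pi$ is the identity and the output equals the input. The layer then makes a *selection*: it picks a uniformly random open cluster $Y$ as host, and $\pi(Y)$ grows.

When an input cluster $X$ grows, the layer acts as follows.

1. If the host is still open, or the layer has died, then $\pi(X)$ grows.
2. Otherwise the host has *closed*. If $X\ne Y$, then $X$ has just filled the level directly above $Y$, and the layer *swaps* the values $\pi(X)$ and $\pi(Y)$. In either case, input and output sizes now agree under $\pi$, although no output cluster has grown. The layer makes a new selection. If no cluster is open, it *dies* instead and has no host from then on.

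**Lemma 5.1.** *The output of a layer always fits $c$. If its input is independent of its random choices, it makes at most $H_k$ selections in expectation, and hence has at most $H_k$ closings and $H_k$ swaps in expectation. If all capacities are equal, it never swaps.*

*Proof.* The output sizes are the input sizes with at most one unit added to an open cluster, so they fit. For the second claim, apply Lemma 2.3 to the pool of open clusters. A swap requires a level to become full before the host reaches it. This is impossible when every $q_x$ is $0$ or $k$. ∎

Layers are composed in order of creation, each reading the output of the previous one. They use independent randomness.

### 5.2 The Algorithm

When a vertex $v$ arrives, we find its group and perform three steps.

1. **Ownership.** Each cluster has at most one owner, and each group owns at most one cluster. A group owning none is *homeless*. Suppose $v$ brings the current size of a homeless group to $2^j$, for some $j\ge0$. If some cluster has no owner, or has an owner of current size less than $2^j$, the group takes a uniformly random such cluster. For $j\ge1$ we call this a *takeover of size $2^j$*.
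2. **Reservations.** Each cluster $C$ and color $\gamma$ has a counter $r_{C,\gamma}$, initially zero. If $C$ has an owner, increment this counter while it is less than both $m_\gamma$ and the owner's current number of vertices of color $\gamma$. For each color, these increments pass through a separate sequence of layers with capacities $(m_\gamma,\dots,m_\gamma)$ and cap $m_\gamma$. The output gives the number of *reserved seats* of that color in each cluster.
3. **Placement.** Put $v$ in an unoccupied reserved seat of its color, in its group's cluster if possible. If there is no such seat anywhere, first create a new layer for that color, which reserves one.

No cluster reserves more than $m_\gamma$ seats of color $\gamma$, so all quotas are met exactly.

### 5.3 Proof of Theorem 2

Let $m=\sum_\gamma m_\gamma$ and fix the arrival order. Take cores of the clusters of $\mathcal O$ with respect to $\mathcal P$, and let $g$ be the number of vertices outside the cores. Lemma 3.3 gives $gm\le4W(1)$.

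Call a vertex *surplus* if it has color $\gamma$ and is not among the first $m_\gamma$ vertices of that color in its group. The cores lie in at most $k$ distinct groups and respect the quotas. So there are at most $g$ surplus vertices, and $\sum_{i>k}n_i(1)\le g$. If $N_j$ groups have final size at least $2^j$, it follows that
$$\sum_j2^j(N_j-k)_+\le2g.\tag{1}$$

**Takeovers.** Step 1 preserves the following invariant for every $j$: if a homeless group has current size at least $2^j$, then all $k$ clusters have owners of current size at least $2^j$. Thus at most $(N_j-k)_+$ homeless groups have size at least $2^j$. By (1), homeless groups contain at most $2g$ arrived vertices at any time.

A group making a takeover of size $2^{j+1}$ either found no cluster on reaching size $2^j$, or lost its cluster in another takeover of size $2^{j+1}$. These takeovers therefore form at most $(N_j-k)_+$ sequences, in which each loser makes the next takeover. Once a sequence starts, the pool of owners of size below $2^{j+1}$ only shrinks. Apply Lemma 2.3, with the time of reaching size $2^{j+1}$ as the deadline. The total size $S$ of all takeovers then satisfies $\mathbb E[S]\le4gH_k$.

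**Layers.** The number of reserved seats of color $\gamma$ is $\sum_Cr_{C,\gamma}$ plus the number of layers of that color, truncated at $km_\gamma$. So creation times do not depend on the layers' choices, and Lemma 5.1 applies.

Just after the last layer of color $\gamma$ is created, the number of such layers equals the number of arrived vertices of color $\gamma$ minus $\sum_Cr_{C,\gamma}$. This is at most the number of those vertices that are surplus or lie in a currently homeless group. At most $2g+S$ vertices ever lie in a homeless group. Hence the total number of layers is at most $g+\min\{2\chi g,\,2g+S\}$.

**Misplaced vertices.** Call a vertex *misplaced* unless it ends in the cluster that its group finally owns. Suppose $A$ finally owns $C$, and let $v$ be the $i$th vertex of color $\gamma$ in $A$, with $i\le m_\gamma$. If $A$ last acquired $C$ by a takeover, suppose also that $i$ exceeds the value of $r_{C,\gamma}$ after Step 2 of that takeover. Then $v$ increments $r_{C,\gamma}$, and it is placed in $C$ unless this increment closes a host.

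A cluster undergoes at most one takeover of each size. So after a takeover of size $2^j$ we have $\sum_\gamma r_{C,\gamma}\le3\cdot2^j$. The number of misplaced vertices is therefore at most $2g+g+3S$ plus the number of closings. Its expectation is $O(gH_k\min\{\chi,H_k\})$.

Every pair on which the output and $\mathcal P$ differ contains a misplaced vertex. Groups with $|A|>2m$ satisfy $\sum|A|^2\le4W(1)$, since $\mathcal O$ separates each of their vertices from half of the group. Apart from pairs inside these groups, each misplaced vertex lies in at most $3m$ differing pairs. The expected distance from $\mathcal P$ is thus $O(W(1)H_k\min\{\chi,H_k\})$. Fact 2.1 and Lemma 3.1 complete the proof. ∎

## 6 Polylogarithmic Competitiveness for Arbitrary Capacities

### 6.1 The CapacityPivot Algorithm

Let $L=\lceil50\ln n\rceil$. Groups issue *requests* for places. Group $A$ has a counter $z_A$ of its requests, and its $x$th request has *level* $x$. Each request goes through the following pipeline.

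**Filter.** A request of level $x$ is *cut* if an earlier request of its group was cut, or if $x>4L$ and $q_{x-4L}$ uncut requests of level $x$ have already been issued. The $i$th uncut request of level $x$ has *row* $i$. It is *admitted* if $i\le q_x$ and *rejected* otherwise. A rejected request thus satisfies
$$c_i<x\le c_i+4L.\tag{2}$$

**Chains.** Admitted requests are arranged in $k$ initially empty *chains*. A request of level 1 starts an empty chain. A request of level $x\ge2$ is appended after its group's previous request, if that request is the last element of a chain. Otherwise it is a *fault*, and is appended to a uniformly random chain of length $x-1$.

Such a chain exists. If the request has row $i$, then at least $i$ chains have length at least $x-1$, and only $i-1$ have length at least $x$. The chain lengths always fit $c$.

**Layers.** The chain lengths are the input of a sequence of guest layers, initially empty. The final output gives the sizes of the actual clusters. Whenever an output cluster grows, the current vertex is placed in it.

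It remains to say when requests are issued and layers are created. For $e\in\mathbb Z$, let $\tau_e=2^e/(1+2^e)$ and $\varepsilon_e=1-\tau_e$. *Epoch $e$* is the interval $(\tau_{e-1},\tau_e]$. For $t$ in epoch $e$, define the *credit limit*
$$b_t(a)=\max\{0,\lfloor a\varepsilon_e/8\rfloor-2L\}.$$
The *debt* of $A$ is $z_A-A(t)$. The group is *saturated* if its debt is at least $b_t(A(t))$.

> **CapacityPivot.** When $v\in A$ arrives at time $t$, with $v$ counted in $A(t)$:
>
> 1. If $A$ is not saturated, issue a request for $A$.
> 2. While $v$ is unplaced, let $M$ be the scale of the lowest level that is not full in the output, and do the following.
>    - If some group $B$ with $M/4\le B(t)\le M$ is not saturated, issue a request for the oldest such group. This is a *loan at scale $M$*.
>    - Otherwise create a layer with cap $M$.

A level that is not full exists because $\sum_ic_i\ge n$. Creating a layer always places $v$. Requests are issued only for unsaturated groups, so from the end of Step 1 onward
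$$A(t)\le z_A\le\max_{s\le t}\bigl(A(s)+b_s(A(s))\bigr)\le\tfrac98A(t).\tag{3}$$
Hence the algorithm runs in polynomial time. By Lemma 5.1, its output always fits $c$.

If Step 1 issues no request, we call the arrival a *repayment*. Loans raise the debt by one and repayments lower it by one, so a group has no more repayments than loans.

### 6.2 Preliminaries: Structure of the Pipeline

*Stage $M$* consists of the layers with cap $M$. Let $\Phi_M$ be the composition of their current permutations.

**Lemma 6.1.**

- *(a) Caps are nondecreasing along the pipeline. Once stage $M$ is nonempty, all levels up to $M/2$ are full in its input.*
- *(b) Once a chain is longer than $M$, the stages with caps at most $M$ map it to a fixed index and leave its size unchanged.*
- *(c) An admitted request in scale $M$ either makes an output cluster grow in scale $M$ or kills a layer of cap $M$. The latter happens exactly when all of scale $M$ is already full in the output.*
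- *(d) The arrival times determine all requests, their treatment by the filter, and the creation moments and caps of all layers.*

*Proof.* (a) The lowest level that is not full in the output never decreases. The input of a new layer is the current output.

(b) In these stages a cluster of size at least $M$ is not open, and its growth closes no host. Swaps involve only clusters of size at most $M$.

(c) By (b), the growth reaches stage $M$ at its original level. By (a), each layer there either turns a growth in scale $M$ into a growth in scale $M$, or dies. If it dies, all levels up to $M$ were already full in its output, and hence in the final output. If the growth leaves stage $M$, then by (a) there are no later layers.

(d) A new layer of cap $M$ adds one unit in scale $M$. By (c) and induction, the number of output units in each scale does not depend on the choices made by faults and selections. These numbers determine whether $v$ has been placed and which $M$ is used in Step 2. ∎

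By (d), once the arrival times are fixed, each layer's input is independent of its own choices. So Lemma 5.1 applies to every layer.

### 6.3 Analysis of CapacityPivot

We first estimate group sizes. We then charge cut and rejected requests, loans and layers to $Z$. Finally we charge all disagreements with $\mathcal P$ to these events.

#### 6.3.1 Bounds on Projected Sizes

Call the arrival times *regular* if, for all groups $A$ and all $0\le s\le t\le1$,
$$\tfrac12|A|(t-s)-L\le A(t)-A(s)\le2|A|(t-s)+L.\tag{4}$$

**Lemma 6.2.** *The arrival times are regular with probability at least $1-n^{-2}$.*

*Proof.* Let $\lambda=7\ln n$. Fix a vertex $v$ and its time $p$. Call a vertex *uncovered* if it has not arrived and has no pivot neighbor. For $v$ to become a pivot with at least $r$ followers, it must have at least $r$ uncovered neighbors throughout $[0,p)$, and no uncovered neighbor may arrive. Each arrives at rate at least one, so this has probability at most $e^{-rp}$. Thus, except with probability $e^{-\lambda}$, a group $A$ with pivot $v$ has $(|A|-1)p\le\lambda$.

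Condition on such a history up to time $p$. It determines $A$, and the $r=|A|-1$ followers have independent uniform times in $(p,1]$. The number of followers in an interval of length $\ell$ is binomial, with mean within $rp\le\lambda$ of $r\ell$. Apply Fact 2.2 to all intervals whose endpoints are multiples of $1/n$. Rounding any other interval inward or outward changes $r\ell$ by at most 2. This gives (4) with error $5\lambda+5\le L$. The total failure probability is at most $n(1+n(n+1))e^{-\lambda}\le n^{-2}$. ∎

Until Section 6.3.4, we fix regular arrival times. We use the following facts: $\tau_{e+1}\le2\tau_e$, $\varepsilon_e\le2\varepsilon_{e+1}$, and $\tau_{e+1}-\tau_e=\tau_e\varepsilon_{e+1}$. In particular, consecutive epochs have lengths within a factor of two.

**Lemma 6.3.** *Consider a moment at time $t$ in epoch $e$, and let $a=A(t)$.*

- *(a) $|A|\le2(a+L)/t$ and $|A|-a=O\bigl((b_t(a)+L)/t\bigr)$.*
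- *(b) $z_A\le A(\tau_{e+1})\le|A|$.*
- *(c) Suppose $x\ge4L$, $a\le x$, and at least $i$ groups have counter at least $x$. Then for every $T\in[\tau_{e+2},1]$, we have $n_i(T)\ge x$ and $A(T)-x\le O(n_i(T)-x+L)$.*

*Proof.* (a) The first bound follows from (4). Since $1-t\le2\varepsilon_e$, another use of (4) gives $|A|-a\le8(a+L)\varepsilon_e/t+L$. Finally, $a\varepsilon_e=O(b_t(a)+L)$.

(b) If $b_t(a)>0$, then $|A|\ge(a-L)/(2\tau_e)>0$, and
$$A(\tau_{e+1})-A(\tau_e)\ge\tfrac12|A|\tau_e\varepsilon_{e+1}-L\ge a\varepsilon_e/8-2L.$$
So $a+b_t(a)\le A(\tau_{e+1})$ in all cases. Apply this at all times up to $t$ and use (3).

(c) Part (b) gives $n_i(T)\ge x$. One of the $i$ groups, say $B$, has $B(T)\le n_i(T)$. We have $x\le B(\tau_{e+1})\le4\tau_e|B|+L$, so $|B|\ge3x/(16\tau_e)$. By (a), $|A|\le5x/\tau_e$. Hence $|A|\le27|B|$. Comparing epoch lengths gives $T-t\le7(T-\tau_{e+1})$. Therefore
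$$A(T)-x\le2|A|(T-t)+L\le378|B|(T-\tau_{e+1})+L\le756\bigl(B(T)-x+L\bigr)+L.\qquad∎$$

#### 6.3.2 Charging Requests and Layers to the Optimum

**Lemma 6.4.** *Let $T=\tau_{e+2}$. The levels of the requests cut or rejected by time $\tau_e$ sum to $O(W(T))$. Also, the sum of $|A|$ over all cut requests, where $A$ is the requesting group, is $O(W(1))$.*

*Proof.* Rejected requests have distinct pairs $(i,x)$, and $c_i<x\le n_i(T)$ by (2) and Lemma 6.3(b). Their levels sum to $O(W(T))$ by Lemma 3.4.

Now let $A$ be the $j$th group whose first cut request has level $x$, and assign it the index $i=q_{x-4L}+j$. At that moment, at least $i$ groups have counter at least $x$ and an uncut request of level $x-1$. The filter therefore guarantees $c_i\ge x-1-4L$. Since $i>q_{x-4L}$, equality holds. So distinct groups receive distinct indices.

Lemma 6.3(c) gives $\delta_i(T)>4L$ and $A(T)-x+1=O(\delta_i(T))$. Hence $A(T)=O(n_i(T))$. By time $\tau_e$, group $A$ thus has $O(\delta_i(T))$ cut requests, each of level $O(n_i(T))$. Sum using Lemma 3.4. The same argument with $T=1$ proves the last claim. ∎

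**Lemma 6.5.** *For each epoch $e$ there are numbers $\Gamma_M\ge0$ with $\sum_MM\Gamma_M=O(W(\tau_{e+2}))$ such that the following holds. At the start of every iteration of Step 2 with scale $M$ and time $t\le\tau_e$,*
$$1+\#\{\text{layers of cap }M\}+\sum_{A:\,A(t)\ge M/4}\bigl(z_A-A(t)\bigr)\le\Gamma_M.\tag{5}$$

*Proof.* Let $h=\lfloor M/4\rfloor$, and define the *mass* of a family of clusters as $\sum_C(|C|-h)_+$. The output has $|V_t|-1$ vertices, and its levels up to $h$ are full. Since $\mathcal O$ fits $c$,
$$\mathrm{mass}(\text{output})=|V_t|-1-\sum_{x\le h}q_x\le\mathrm{mass}(\mathcal O|_{V_t})-1.$$

We also bound this mass from below. The number of requests with level above $h$ is at least $\mathrm{mass}(\mathcal P|_{V_t})$ plus the sum of debts in (5). Each admitted one adds one to the mass of the chains. Scale $M$ is not full, so every layer of cap $M$ is alive and adds one more. Other layers do not decrease the mass.

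Let $R_M$ count the requests of level above $M/4$ that are cut or rejected by time $\tau_e$. The left side of (5) is then at most
$$\mathrm{mass}(\mathcal O|_{V_t})-\mathrm{mass}(\mathcal P|_{V_t})+R_M.$$

Take cores of $\mathcal O|_{V_t}$ with respect to $\mathcal P|_{V_t}$. The difference of masses is at most the number of non-core vertices in clusters of size above $M/4$. Each such vertex lies in more than $M/8$ of the pairs counted by $W(\tau_{e+2})$. Let $D_M$ be the number of all vertices lying in that many pairs, and set $\Gamma_M=D_M+R_M$.

Summing geometric series gives $\sum_MMD_M\le32W(\tau_{e+2})$. Likewise, $\sum_MMR_M$ is at most eight times the sum of levels in Lemma 6.4. ∎

**Lemma 6.6.** *With $t$ denoting the time of each request or layer creation,*
$$\sum_{\text{rejected requests}}\frac xt=O(Z),\qquad\sum_{\text{layers}}\frac Mt=O(Z),\qquad\sum_{\text{loans}}\frac Mt=O(Z\log n).$$
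*Moreover, take any set of triples $(A,M,t)$, at most one for each pair $(A,M)$, such that a layer of cap $M$ is created at time $t$ and $M/4\le A(t)\le M$. Then*
$$\sum_{(A,M,t)}\frac{M\,b_t(A(t))}t=O(Z\log n).\tag{6}$$

*Proof.* For $t$ in epoch $e$ we have $\tau_{e+2}\le8t$. The first two bounds therefore follow from Lemmas 6.4, 6.5 and 3.2.

Within an epoch, the credit limit of a group never decreases. This has two consequences.

- After a loan, the debt is at most the limit. So the group makes no repayment for the rest of the epoch.
- A repayment leaves the debt at least the current limit. So a group saturated at time $t$ has debt at least $b_t(A(t))$ in all later iterations of the epoch.

The group of each triple is saturated when its layer is created. Apply (5) at the last iteration with scale $M$ in epoch $e$. It bounds by $\Gamma_M$ both the number of loans at scale $M$ in this epoch and the sum of $b_t(A(t))$ over the triples with this scale and epoch. So each epoch contributes $O(W(\tau_{e+2}))$ to the numerators of the last two sums.

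A positive credit limit in epoch $e$ requires $A(t)\varepsilon_e>16L$. This implies $\varepsilon_e\ge1/n$ and, by (4), $\tau_e\ge1/n$. Hence only $O(\log n)$ epochs contribute. Apply Lemma 3.2 with $K=O(\log n)$. ∎

Consider charging $O(LM/s)$ to each selection, closing or swap in a layer of cap $M$ created at time $s$. We call this a *layer charge*. By Lemmas 5.1 and 6.6, layer charges have expected total $O(LH_kZ)$.

#### 6.3.3 Counting Disagreements

Suppose $v$ is placed by an admitted request that closes no host. We *label* $v$ with the requesting group and let $x(v)$ be the level of the request. Every other vertex is placed through a selection, and we call it a *stray*. Let $\mathcal P'$ partition the labelled vertices by label and make each stray a singleton. Let $\mathcal C$ be the output clustering.

**Lemma 6.7.** $\mathbb E[d(\mathcal P,\mathcal P')]=O(LH_kZ)$.

*Proof.* A vertex labelled in Step 1 has its own group as its label. Also, at most $z_B\le|B|$ vertices have label $B$. It therefore suffices to charge $|B|$ to each loan of a group $B$, and $|A|$ to each $v\in A$ that is not labelled in Step 1.

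A loan at scale $M$ needs a positive credit limit, so $M>16L$ and $|B|=O(M/t)$ by Lemma 6.3(a). Loans thus cost $O(Z\log n)$. A vertex $v\in A$ not labelled in Step 1 falls into one of four cases.

- Its arrival is a repayment. These cost no more than the loans.
- Its request is cut. These cost $O(W(1))$ by Lemma 6.4.
- Its request is rejected at level $x$. Then $|A|=O(Lx/t)$, for a total of $O(LZ)$.
- Its request closes a host in a layer of cap $M$. Then its level is at most $M$, so $|A|=O(LM/t)$. This is a layer charge. ∎

Next we assign a price to each labelled vertex $v$. Let $f(v)$ be the level of the latest fault of its label, up to and including the request that placed $v$. Put $f(v)=0$ if there is no such fault. The requests of this group with levels from $\max\{1,f(v)\}$ to $x(v)$ are all admitted and lie consecutively in one chain.

An index $Y$ is *disturbed in stage $M$* once $\Phi_M(Y)$ has changed. Each swap changes $\Phi_M$ at two indices, both of which then have size at most $M$ in the input of the stage. Let $Y_M(v)$ be the index at which the request that placed $v$ enters stage $M$. Let $\mu(v)$ be the largest $M$ for which $Y_M(v)$ was already disturbed in stage $M$, or $0$ if there is none. The *price* of $v$ is
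$$p(v)=\max\{f(v),\mu(v)\}.$$

**Lemma 6.8.** *Fix a moment at which stage $M$ is nonempty and its input cluster $Y$ has size at most $M$. All later labelled vertices $v$ with $Y_M(v)=Y$ and $f(v)<M/4$ have the same label $A$. Moreover, $z_A\le M$ at the fixed moment.*

*Proof.* By Lemma 6.1(a,c), each such vertex has $x(v)>M/2$. By Lemma 6.1(b), its chain is mapped to $Y$ permanently from the time it becomes longer than $M/2$. So all these vertices use the same chain. Since $f(v)<M/4$, the request at level $\lfloor M/2\rfloor+1$ of this chain belongs to the label of $v$. This identifies $A$.

At the fixed moment, either $z_A\le M/2$, or $z_A$ equals the length of the chain, which is then the size of $Y$. ∎

**Lemma 6.9.** $\mathbb E[d(\mathcal P',\mathcal C)]\le7\,\mathbb E\bigl[\sum_vp(v)\bigr]+O(LH_kZ)$.

*Proof.* **Pairs of labelled vertices.** Let $u$ be placed before $v$, with $x(u)>p(v)$. We claim that they have the same label exactly when they have the same cluster. Let $R$ be the cluster of $v$. For every $M>\mu(v)$ we have $Y_M(v)=R$, and $\Phi_M$ fixes $R$ at all times until $v$ is placed.

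Suppose the labels agree. Since $x(u)>f(v)$, both requests lie in one chain. Since $x(u)>\mu(v)$, the stages with caps at most $\mu(v)$ map this chain to the same index at both times, by Lemma 6.1(b). That index is $R$, so $u$ is placed in $R$.

Conversely, suppose $u$ is placed in $R$. Then the stages with caps at most $\mu(v)$ map its chain to $R$, and they do so permanently. So $v$ uses the same chain. Since $f(v)<x(u)<x(v)$, the labels agree.

Among the earlier vertices with $x(u)\le p(v)$, at most $p(v)$ share the label of $v$. At most $2p(v)$ share its cluster, by Lemma 6.1(c). So pairs of labelled vertices contribute at most $3\sum_vp(v)$.

**Pairs containing a stray.** Such a pair matters only if both vertices lie in one cluster. Let $w$ be a stray placed in $R$ at time $t$ through a selection in a layer of cap $M$. It is among the first $M$ vertices of $R$. Its pairs with earlier vertices therefore form a layer charge. This covers all pairs of two strays.

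Now let $v$ be a later labelled vertex of $R$. If $p(v)\ge M/4$, charge the pair to $v$. Each $v$ receives at most $4p(v)$ such charges.

If $p(v)<M/4$, then $Y_M(v)=R$, and $R$ is undisturbed in all stages from $M$ on. So input cluster $R$ of stage $M$ had size at most $M$ just after $w$ was placed. By Lemmas 6.8 and 6.3(a,b), there are at most $2(M+L)/t$ such vertices $v$. This is again a layer charge. ∎

**Lemma 6.10.** $\mathbb E\bigl[\sum_vp(v)\bigr]=O(LH_kZ)$.

*Proof.* We have
$$\sum_vp(v)\le4\sum_vf(v)+\sum_MM\cdot|\{v:\mu(v)=M,\ f(v)<M/4\}|.\tag{7}$$

**Faults.** A fault of group $A$ at level $x+1$ contributes at most $(x+1)(|A|-x)$ to $\sum_vf(v)$. It occurs either because the group's request of level $x$ was rejected, or because another fault of level $x+1$ extended that request's chain. The faults of level $x+1$ therefore form sequences, each started by a rejected request of level $x$.

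After such a rejection, no further request of level $x$ is admitted. So the pool of chains of length $x$ only shrinks. Give each chain as its deadline the moment at which the group of its last request has a request of level $x+1$ admitted. These moments are fixed by Lemma 6.1(d). By Lemma 2.3, each sequence has at most $H_k$ faults in expectation.

Suppose the rejection has row $i$ and time $t$. Every group $A$ that faults in its sequence has $A(t)\le x$. If $x<4L$, then $|A|=O(L/t)$. Otherwise Lemma 6.3(c), with $T=1$, gives $|A|-x=O(\delta_i(1)+L)$. By (2), row $i$ has at most $4L$ rejected requests, and each has level at most $n_i(1)$. Hence
$$\mathbb E\Bigl[\sum_vf(v)\Bigr]=O(H_k)\Bigl(L\sum_i\delta_i(1)n_i(1)+L\sum_{\text{rejected requests}}\frac xt\Bigr)=O(LH_kZ).$$

**Swaps.** Say that a swap in stage $M$ *hits* $A$ if it changes $\Phi_M$ at $Y_M(v)$ for some later vertex $v$ with label $A$ and $f(v)<M/4$. By Lemma 6.8, each swap hits at most two groups, and their counters are then at most $M$.

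For each pair $(A,M)$ with a hit, choose a hitting swap in the oldest possible layer, and let $s$ be the creation time of that layer. Then $A(s)\le M$. The pair contributes at most $M(|A|-A(s))$ to the last sum in (7). There are two cases.

*Case 1: $A(s)\ge M/4$ or $b_s(A(s))=0$.* By Lemma 6.3(a), the contribution is
$$O(LM/s)+O\bigl(M\,b_s(A(s))/s\bigr).$$
The first term is a layer charge. The second terms sum to $O(Z\log n)$ by (6).

*Case 2: $A(s)<M/4$ and $b_s(A(s))>0$.* Then $M>64L$, so the contribution is at most $M|A|\le M^2/s$. By (3), $z_A<3M/8$ when the layer is created. The vertex $v$ witnessing the hit has $f(v)<M/4$ and $x(v)>M/2$. So the $M/8$ requests of $A$ with levels in $(3M/8,M/2]$ are admitted after the layer is created.

At that point scale $M/2$ is full in the output. By Lemma 6.1(c), each of these requests kills a layer of cap $M/2$, and that layer was created no later than time $s$. Charge $8M/s$ to each killed layer. A layer dies only once, so these charges total $O(Z)$ by Lemma 6.6. ∎

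#### 6.3.4 Proof of Theorem 1

Feasibility and running time were shown in Section 6.1.

If $\mathrm{OPT}=0$, then $G$ is a disjoint union of cliques that fit $c$, and these cliques are the groups. Every vertex issues a request in Step 1, and every request is admitted without a fault. No loan is made and no layer is created. The output has cost zero.

Otherwise $\mathrm{OPT}\ge1$. For regular arrival times, Lemmas 6.7, 6.9 and 6.10 bound the conditional expectation of $d(\mathcal P,\mathcal C)$ by $O(LH_kZ)$. Irregular times have probability at most $n^{-2}$, and every clustering costs at most $n^2$. By Fact 2.1 and Lemma 3.1,
$$\mathbb E[\mathrm{cost}(\mathcal C)]\le3\,\mathrm{OPT}+O(LH_k)\,\mathbb E[Z]+1=O(\log n\log k)\cdot\mathrm{OPT}.\qquad∎$$
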